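\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}(\mathbb{R}^p)}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
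\newcommand{\bom}{\boldsymbol{\omega}}

\begin{document}

\begin{frontmatter}

\title{On the independence property and the breakdown point of scatter functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The covariance matrix has a zero entry for every pair of independent components. Nordhausen and Tyler, examining its robust replacements, conjectured that no other scatter functional has this independence property. We show that the conjecture is false as stated, but that from dimension three on every scatter functional with the property has breakdown point zero. We then determine how much robustness is gained by relaxing the property. Among the $p$-variate scatter functionals that never assign an absolute correlation larger than $\eta$ to two independent components, the highest breakdown point is of the order $\min(\eta^2, \eta/p)$, uniformly in $p \geq 6$ and $\eta \leq 1 - 1/p$. In particular, high-breakdown scatter functionals assign to some independent variables a correlation that is exponentially close to one as $p$ grows. If robustness is required only at the normal distribution, the highest breakdown point is exactly $1 - \{(1-\eta)/(1+\eta)\}^{1/2}$ for $p \geq 3$ and $\eta < 3/5$.
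\end{abstract}

\begin{keyword}
Affine equivariance\sep breakdown point\sep independence\sep scatter functional
\MSC[2020] 62H05 \sep 62H20 \sep 62G35
\end{keyword}

\end{frontmatter}

\section{The independence property of the covariance matrix}

Fix $p \geq 2$ and write $\cD$ for the class of all square integrable random $p$-vectors with non-singular covariance matrix, defined on a sufficiently rich probability space $(\Omega, \mathcal{F}, \PP)$. Our functionals map $\cD$ to the set $\R^{p \times p}_{++}$ of positive-definite matrices. They depend only on the distribution $Q$ of their argument $\bx$, and we write $\bS(\bx)$ or $\bS(Q)$ as convenient. Two properties of the covariance matrix concern us.

\begin{itemize}
\item[\#1] Affine equivariance: $\Cov(\bA \bx + \bb) = \bA \Cov(\bx) \bA^\top$ whenever $\bA$ is invertible.
\item[\#2] The independence property: $\{\Cov(\bx)\}_{jk} = 0$ whenever $x_j$ and $x_k$ are independent, however they are related to the remaining components.
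\end{itemize}

\begin{definition}
A scatter functional is a map $\bS: \cD \to \R^{p \times p}_{++}$ for which \#1 holds with $\bS$ in place of $\Cov$. The class of scatter functionals is denoted by $\mathcal{S}$.
\end{definition}

It is \#2 that allows a non-zero entry to be read as evidence of dependence, and one would like to keep it when $\Cov$ is replaced with a robust member of $\mathcal{S}$. A part of it can be kept. Any scatter functional evaluated at the difference of two independent copies of $\bx$ is diagonal if all components of $\bx$ are mutually independent \cite{oja2006}, and block diagonal if $\bx$ consists of independent blocks \cite{nordhausen2015}. For $p = 2$ this symmetrization gives \#2 in full. Nordhausen and Tyler \cite[Section 3.3]{nordhausen2015} showed by an example that it need not do so for $p = 3$, and conjectured that $\Cov$ is the only scatter functional satisfying \#2. Virta \cite{virta2018} characterized $\Cov$, under regularity conditions, through additivity and through equivariance under all affine maps, and left this conjecture open. As far as we know, the evidence for it has consisted of examples for particular functionals.

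Taken literally, the conjecture fails for a simple reason (Proposition \ref{prop:counter}). The question behind it is whether a \textit{robust} scatter functional can have the independence property, at least approximately, and this is the question we answer. For $p \geq 3$ the exact property forces the breakdown point to be zero, already at the normal distribution (Proposition \ref{prop:normal}). If independent components may be given correlations up to $\eta$, the best possible breakdown point is of the order
\[
\min\left( \eta^2, \frac{\eta}{p} \right)
\]
for $p \geq 6$ and $\eta \leq 1 - 1/p$ (Proposition \ref{prop:main}, our principal result). No continuity and no particular form of the functional is assumed.

A barrier of the order $1/p$ is familiar from the M-functionals \cite{maronna1976, dumbgen2005}, and the minimum covariance determinant functional \cite{rousseeuw1985} and the S-functionals \cite{davies1987} were introduced to get past it. Proposition \ref{prop:main} shows that the same barrier holds for every scatter functional that keeps the correlations of independent variables away from $\pm 1$.

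\section{Two performance measures}

Our first measure tells how badly \#2 fails.

\begin{definition}
The independence defect $\eta(\bS)$ of $\bS \in \mathcal{S}$ is the supremum of
\[
\frac{|\{\bS(\bx)\}_{jk}|}{[\{\bS(\bx)\}_{jj} \{\bS(\bx)\}_{kk}]^{1/2}}
\]
over all $\bx \in \cD$ and $j \neq k$ such that $x_j$ and $x_k$ are independent.
\end{definition}

The ratio is the absolute value of the pseudo-correlation of \cite{nordhausen2015}, and \#2 is the condition $\eta(\bS) = 0$. We say that two vectors $f, g$ are \textit{$\eta$-orthogonal} in a semi-inner product if $|\langle f, g \rangle| \leq \eta \|f\| \|g\|$, and identify a positive semidefinite matrix $\bM$ with the semi-inner product $\ba^\top \bM \bb$. If $\ba, \bb \neq \bo$ and $\ba^\top \bx$ is independent of $\bb^\top \bx$, then $\ba$ and $\bb$ are linearly independent and can be taken as two rows of an invertible matrix. Affine equivariance therefore gives
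\begin{equation}\label{eq:forms}
\ba^\top \bx,\ \bb^\top \bx \text{ independent} \quad \Longrightarrow \quad \ba, \bb \text{ are $\eta(\bS)$-orthogonal in } \bS(\bx).
\end{equation}

The second measure is the usual contamination breakdown point. Let $\kappa(\bM)$ be the ratio of the largest and the smallest eigenvalue of $\bM$. For a distribution $P$ from $\cD$ and $0 \leq \eps < 1$, let $\mathcal{B}(P, \eps)$ be the set of distributions $(1 - \eps) P + \eps H$ with $H$ square integrable. Equivalently, it consists of the square integrable distributions $Q \geq (1-\eps)P$.

\begin{definition}
The breakdown point of $\bS \in \mathcal{S}$ at $P$ is
\[
\eps^*(\bS, P) = \sup \Big\{ \eps \in [0,1) : \sup_{Q \in \mathcal{B}(P, \eps)} \kappa\{\bS(Q)\} < \infty \Big\}.
\]
The breakdown point $\eps^*(\bS)$ is the infimum of $\eps^*(\bS, P)$ over all $P$ that have a Lebesgue density.
\end{definition}

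This is a lenient notion, as it ignores the size of the matrix and admits only square integrable contamination. Our upper bounds thus hold also for the stricter notions. Their proofs evaluate $\bS$ only below its breakdown point, so they also cover functionals that are singular or undefined elsewhere. In the other direction, the functionals that attain the bounds keep all eigenvalues bounded away from zero and infinity, and no moments of $H$ are used in showing this.

\section{The main results}\label{sec:results}

We first dispose of the literal conjecture, then treat the normal distribution, and finally the general case. The four lemmas on which Proposition \ref{prop:main} rests are proved in \ref{sec:appendix}. Throughout, $\be_j$ is the $j$th standard basis vector and $\preceq$ is the Loewner order.

\begin{proposition}\label{prop:counter}
For every $p \geq 2$ there is $\bS \in \mathcal{S}$ with $\eta(\bS) = 0$ such that, for some $\bx$, the matrix $\bS(\bx)$ is not proportional to $\Cov(\bx)$.
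\end{proposition}

\begin{proof}
Let $\bSig = \Cov(\bx)$, let $\varphi$ be the characteristic function of $\bz = \bSig^{-1/2}\{\bx - \E(\bx)\}$, and set
\begin{align*}
\Delta(\bx) &= \min_{\ba, \bb} \iint |\varphi(s\ba + t\bb) - \varphi(s\ba)\varphi(t\bb)|^2 e^{-s^2 - t^2} \, ds \, dt, \\
\bS(\bx) &= \bSig + \Delta(\bx) \, \bSig^{1/2} \, \E\left( \frac{\bz \bz^\top}{1 + \|\bz\|^2} \right) \bSig^{1/2},
\end{align*}
where the minimum is over orthonormal pairs. An affine transformation of $\bx$ changes $\bz$ by an orthogonal matrix, so $\bS \in \mathcal{S}$. Since independent variables are uncorrelated, $\Delta(\bx) = 0$ precisely when two non-zero linear forms in $\bx$ are independent. Hence $\eta(\bS) = 0$.

Take a prime $q > p + 1$ and let $\bx$ have $p+1$ affinely independent values, whose probabilities $\pi_i$ are positive multiples of $1/q$. As $q$ is prime, the $\pi_i$ are not all equal and no two non-trivial events determined by $\bx$ are independent. Thus $\Delta(\bx) > 0$. If $\bz_i$ are the values of $\bz$, the square matrix with rows $\pi_i^{1/2}(1, \bz_i^\top)$ is orthogonal, and $1 + \|\bz_i\|^2 = 1/\pi_i$. The expectation above is then $\sum \pi_i^2 \bz_i \bz_i^\top$, whereas $\bI_p = \sum \pi_i \bz_i \bz_i^\top$. The vectors $\bz_1, \ldots, \bz_p$ form a basis in which $\bz_{p+1}$ has no zero coordinate, so the matrices $\bz_i \bz_i^\top$ are linearly independent and the two sums are not proportional.
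\end{proof}

The example shows that \#2 says nothing about a typical distribution. Its force comes from the fact that a small contamination can create several independent pairs at once.

\begin{proposition}\label{prop:normal}
Let $p \geq 3$. Every $\bS \in \mathcal{S}$ with $\eta(\bS) \leq \eta \leq 1$ satisfies
\begin{equation}\label{eq:normal}
\eps^*\{\bS, \cN(\bo, \bI_p)\} \leq 1 - \left( \frac{1 - \eta}{1 + \eta} \right)^{1/2},
\end{equation}
and for each $\eta \in [0, 3/5)$ some such $\bS$ attains equality. In particular, the independence property implies that the breakdown point at the normal distribution is zero, and breakdown point $1/2$ implies $\eta(\bS) \geq 3/5$.
\end{proposition}

\begin{proof}
We may assume $\eta < 1$ and write $\lambda = (1+\eta)/(1-\eta)$. Let $0 < \eps < \eps^*\{\bS, \cN(\bo, \bI_p)\}$, $k = (1 - \eps)^{-2}$ and
\[
\bSig_\pm = \frac{1}{2} \begin{pmatrix} k + 1 & \pm(k-1) \\ \pm(k-1) & k+1 \end{pmatrix}.
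\]
The eigenvalues of $\bSig_+$ are $1$ and $k$, and comparing densities gives $\cN(\bo, \bSig_+) \geq (1 - \eps) \cN(\bo, \bI_2)$. Hence there are $(u, v) \sim \cN(\bo, \bSig_+)$ and an event $G$ of probability $1 - \eps$, conditionally on which $(u,v)$ is standard normal. Let $v' = v$ on $G$ and $v' = -v$ off $G$. Then $(u, v')$ has the distribution of $(u, -v)$, namely $\cN(\bo, \bSig_-)$. With standard normal $\xi_3, \ldots, \xi_p$, independent of each other and of everything above, put
\[
\bx_\tau = \left( u, \; v, \; \xi_3 + (v' - v)/\tau, \; \xi_4, \ldots, \xi_p \right)^\top, \qquad \tau > 0.
\]
This vector is standard normal given $G$, so its distribution is in $\mathcal{B}\{\cN(\bo, \bI_p), \eps\}$. The linear forms of $\bx_\tau$ with coefficients $(\be_1, \be_2)$ have the joint distribution $\cN(\bo, \bSig_+)$, and those with coefficients $(\be_1, \be_2 + \tau \be_3)$ have the joint distribution $\cN\{\bo, \bSig_- + \mathrm{diag}(0, \tau^2)\}$.

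We next use the extremal case of Wielandt's inequality. Suppose that $\bSig, \bM \in \R^{2 \times 2}_{++}$ and that all $\bSig$-orthogonal pairs are $\eta$-orthogonal in $\bM$. Choose a $\bSig$-orthonormal basis in which $\bM = \mathrm{diag}(m_1, m_2)$, $m_1 \geq m_2$. The sum and the difference of the basis vectors give $m_1 - m_2 \leq \eta (m_1 + m_2)$, so the ratio $\ba^\top \bM \ba / \ba^\top \bSig \ba$ varies over $\ba \neq \bo$ by a factor of at most $\lambda$.

Uncorrelated jointly normal variables are independent, so by \eqref{eq:forms} this applies to the Gram matrices of both $(\be_1, \be_2)$ and $(\be_1, \be_2 + \tau \be_3)$ in $\bS(\bx_\tau)/\tr\{\bS(\bx_\tau)\}$. As $\kappa\{\bS(\bx_\tau)\}$ is bounded, the two Gram matrices have a common positive-definite limit along some sequence $\tau \to 0$. Consequently $\ba^\top \bSig_+ \ba / \ba^\top \bSig_- \ba$ varies by a factor of at most $\lambda^2$. It takes the values $k$ and $1/k$, so $k \leq \lambda$, which proves \eqref{eq:normal}.

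For the attainment, let $\eps < 1/2$ be the right-hand side of \eqref{eq:normal} and define
\[
\mathcal{G}(Q) = \{ \bSig \in \R^{p \times p}_{++} : Q \geq (1 - \eps) \cN(\boldsymbol{\mu}, \bSig) \text{ for some } \boldsymbol{\mu} \}.
\]
If $n_1, n_2$ are the densities of two such normal distributions, then $(1-\eps) \int \max(n_1, n_2) \leq 1$, and their total variation distance is at most $\eps/(1-\eps) < 1$. The same then holds for their univariate projections, which bounds the ratios of the variances. So there is $L = L(\eps)$ with $\bSig_1 \preceq L \bSig_2$ for all $\bSig_1, \bSig_2 \in \mathcal{G}(Q)$. If $\mathcal{G}(Q)$ is non-empty, its closed convex hull is thus a compact subset of $\R^{p \times p}_{++}$, and we let $\bS(Q)$ be its centroid relative to its affine span. Otherwise we let $\bS(Q) = \Cov(Q)$. Centroids commute with invertible linear maps, so $\bS \in \mathcal{S}$. On $\mathcal{B}\{\cN(\bo, \bI_p), \eps\}$ we have $\bI_p \in \mathcal{G}(Q)$, and hence $L^{-1} \bI_p \preceq \bS(Q) \preceq L \bI_p$.

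It remains to bound the defect. Let $x_i$ and $x_j$ be independent under $Q$ and let $\bSig \in \mathcal{G}(Q)$ have the absolute correlation $\rho$ in position $(i,j)$. After affine changes of $x_i$ and $x_j$, the densities $f, g$ of the absolutely continuous parts of their distributions satisfy $f(s) g(t) \geq (1 - \eps) n_\rho(s,t)$ almost everywhere, where $n_\rho$ is the standardized bivariate normal density with correlation $\rho$. By the Cauchy--Schwarz inequality, for almost every $t$,
\[
1 \geq \left[ \int \{f(s) g(s+t)\}^{1/2} ds \right]^2 \geq (1 - \eps) \left\{ \int n_\rho(s, s+t)^{1/2} ds \right\}^2 .
\]
As $t \to 0$ the right-hand side tends to $(1 - \eps)\{(1+\rho)/(1-\rho)\}^{1/2}$, so $\rho \leq \eta$. The condition $|\Sigma_{ij}| \leq \eta (\Sigma_{ii} \Sigma_{jj})^{1/2}$ defines a closed convex set and therefore passes to $\bS(Q)$.
\end{proof}

The bound \eqref{eq:normal} is of the order $\eta$ and free of the dimension. Both features change when robustness is required at all distributions with a density.

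\begin{proposition}\label{prop:main}
There are absolute constants $c, C > 0$ such that, for all $p \geq 6$ and $0 \leq \eta \leq 1 - 1/p$,
\[
c \min\left( \eta^2, \frac{\eta}{p} \right) \leq \sup \{ \eps^*(\bS) : \bS \in \mathcal{S},\ \eta(\bS) \leq \eta \} \leq C \min\left( \eta^2, \frac{\eta}{p} \right).
\]
Moreover, $\eps^*(\bS) \geq C/p$ implies $\eta(\bS) \geq 1 - e^{-cp}$.
\end{proposition}

The upper bound comes from finite families of random variables whose independences contradict the linear relations that they satisfy outside a small event.

\begin{definition}\label{def:obstruction}
Square integrable random variables $w_1, \ldots, w_m$ form an $(\eps, \eta)$-obstruction of size $m$ if there are an event $G$ with $\PP(G) \geq 1 - \eps$, a random $q$-vector $\bz$ with a Lebesgue density, and vectors $\ba_1, \ldots, \ba_m$ spanning $\R^q$ such that
\begin{itemize}
\item[i)] each $w_j - \ba_j^\top \bz$ is almost surely constant on $G$,
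\item[ii)] no $\bM \in \R^{q \times q}_{++}$ makes $\ba_j$ and $\ba_k$ $\eta$-orthogonal for all $j \neq k$ such that $w_j$ and $w_k$ are independent.
\end{itemize}
\end{definition}

Note that the independence in ii) is unconditional.

\begin{proof}[Proof of Proposition \ref{prop:main}]
The case $\eta = 0$ is contained in Proposition \ref{prop:normal}, so let $0 < \eta < 1$. Lemma \ref{lem:construction} with $\beta = \min\{\eta^2/144, \eta/(16p)\}$ gives a scatter functional with defect at most $\eta$ and breakdown point at least $\min(\eta^2, \eta/p)/576$. This is the lower bound.

Conversely, let $\eta(\bS) \leq \eta$ and $\eps = \eps^*(\bS) > 0$. Below, $C_1, C_2, C_3$ are absolute constants. Lemmas \ref{lem:lifting} and \ref{lem:six} give
\begin{equation}\label{eq:square}
\eps \leq C_1 \eta^2
\end{equation}
if $\eta \leq 1/2$, and taking $C_1 \geq 4$ covers $\eta > 1/2$. Next apply Lemma \ref{lem:cascade} with $\delta = \eps/6$. By Lemma \ref{lem:lifting} the resulting $(5\eps/6, \eta)$-obstruction must have size larger than $p$, so
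\begin{equation}\label{eq:dimension}
p \leq C_2 \left( \frac{1}{\sqrt{\eps}} + \frac{\eta}{\eps} + \log \frac{1}{1 - \eta} \right).
\end{equation}
By \eqref{eq:square}, $\eps^{-1/2} \leq C_1^{1/2} \eta/\eps$. For $\eta \leq 1 - 1/p$ we get $p \leq C_3 \eta/\eps + C_2 \log p$, and hence $\eps \leq 2 C_3 \eta/p$ once $p$ exceeds an absolute constant $p_0$. For $6 \leq p \leq p_0$, \eqref{eq:square} gives $\eps \leq C_1 p_0 \eta/p$. Together with \eqref{eq:square} this is the upper bound.

Finally, \eqref{eq:dimension} holds for every $\eta \in (0,1)$ with $\eta \geq \eta(\bS)$, and the first two terms in its parentheses sum to at most $2/\eps$. If $\eps \geq 4C_2/p$, every such $\eta$ therefore satisfies $1 - \eta \leq e^{-p/(2C_2)}$, which proves the last claim.
\end{proof}

\section{Discussion}

For $p \geq 3$, affine equivariance, robustness and the independence property cannot be had together. The covariance matrix gives up the second of these and the usual robust scatter functionals the third, while matrices of pairwise rank correlations give up the first. Symmetrization does not change this. It remains the right remedy for models with mutually independent components or blocks \cite{oja2006, nordhausen2015}, but Propositions \ref{prop:normal} and \ref{prop:main} apply to symmetrized functionals like to any others. The vectors $\bx_\tau$ in the proof of Proposition \ref{prop:normal} have mean zero, and letting $\eps \to 0$ shows also that, for $p \geq 3$, no scatter functional on $\cD$ with the independence property is normal continuous in the sense of \cite{virta2018}.

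The closest impossibility result that we know is due to Dudley \cite[Theorem 5]{dudley2006}, who credits a related statement to Davies: a weakly continuous scatter functional defined on all empirical distributions, the degenerate ones included, is zero. That argument passes from invertible affine maps to singular ones in the limit, and our proofs use the same device. Here the contamination absorbs the degeneration, and bounded condition numbers take the place of continuity.

Some questions remain. For $p = 3, 4, 5$ we only know, from Lemma \ref{lem:construction} and Proposition \ref{prop:normal}, that the best breakdown point lies between the orders $\eta^2$ and $\eta$. We have made no attempt to optimize the constants in Proposition \ref{prop:main}. The defect is also a worst-case quantity, and it would be useful to know how far the distributions must be restricted before a high-breakdown functional can have a small defect.

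\appendix

\section{Auxiliary results}\label{sec:appendix}

All constants implied by $O(\cdot)$ below are absolute. The first lemma supplies the functionals of optimal order. They are assembled from standard parts: symmetrization, trimming by the outlyingness of Stahel \cite{stahel1981} and Donoho \cite{donoho1982}, and the reweighting iteration for M-functionals of the $t$ type \cite{kent1991}.

\begin{lemma}\label{lem:construction}
For all $p \geq 2$ and $0 < \beta \leq 1/4$ there is $\bS \in \mathcal{S}$ with $\eta(\bS) \leq 6 \sqrt{\beta} + 8 p \beta$ and $\eps^*(\bS) \geq \beta/4$.
\end{lemma}

\begin{proof}
Let $\by$ be the difference of two independent copies of $\bx$ and let $m(\ba)$ be the largest median of $|\ba^\top \by|$. If $\inf_{\|\ba\| = 1} m(\ba) = 0$, which is an affine invariant condition, put $\bS(\bx) = \Cov(\bx)$. Otherwise let
\[
o(\by) = \sup_{\ba \neq \bo} \frac{|\ba^\top \by|}{m(\ba)},
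\]
let $t$ be the smallest number with $\PP\{o(\by) > t\} \leq \beta/2$, and let $W_0$ be the indicator of $\{o(\by) \leq t\}$. With $K = 2p/\beta$, iterate
\[
\bS_n = \E(W_n \by \by^\top), \qquad W_{n+1} = \frac{W_0}{1 + \by^\top \bS_n^{-1} \by / K}.
\]
We check by induction that the weights decrease and that $\E(1 - W_n) \leq \beta$. This bound gives $\ba^\top \bS_n \ba \geq (1/2 - \beta) m(\ba)^2 \geq m(\ba)^2/4$, so $W_{n+1}$ is well defined. We have $W_{n+1} \leq W_n$, trivially for $n = 0$ and otherwise because $\bS_n \preceq \bS_{n-1}$. Hence $\bS_{n+1} \preceq \bS_n$ and
\[
K \, \E(W_0 - W_{n+1}) = \E(W_{n+1} \by^\top \bS_n^{-1} \by) = \tr(\bS_n^{-1} \bS_{n+1}) \leq p,
\]
which gives $\E(1 - W_{n+1}) \leq \beta$. Let $W = \lim W_n$ and $\bS(\bx) = \E(W \by \by^\top)$. Then
\begin{equation}\label{eq:weights}
\E(1 - W) \leq \beta, \qquad W \by^\top \bS(\bx)^{-1} \by \leq K, \qquad \ba^\top \bS(\bx) \ba \geq m(\ba)^2/4.
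\end{equation}
All the weights are unchanged by affine transformations of $\bx$, so $\bS \in \mathcal{S}$.

To bound the defect, we need only consider the second case of the definition. Let $x_j$ and $x_k$ be independent, and put $u = y_j / \{\bS(\bx)\}_{jj}^{1/2}$ and $v = y_k / \{\bS(\bx)\}_{kk}^{1/2}$. These are independent and symmetric, $\E(W u^2) = \E(W v^2) = 1$, and $W u^2, W v^2 \leq K$ by \eqref{eq:weights}. Write $u = u_0 + u_1$, where $u_0 = u$ if $u^2 \leq 1/\beta$ and $u_0 = 0$ otherwise. From
\[
\E\{\min(u^2, 1/\beta)\} \leq \E(W u^2) + \E(1 - W)/\beta \leq 2
\]
we get $\E(u_0^2) \leq 2$ and $\PP(u_1 \neq 0) \leq 2\beta$. Split $v$ in the same way. Since $\E(u_0 v_0) = 0$, independence and the Cauchy--Schwarz inequality give
\begin{align*}
|\E(W u_0 v_0)| &= |\E\{(1 - W) u_0 v_0\}| \leq 2 \sqrt{\beta}, \\
|\E(W u_1 v_0)| &\leq \{\E(W u^2) \, \PP(u_1 \neq 0) \, \E(v_0^2)\}^{1/2} \leq 2 \sqrt{\beta}, \\
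|\E(W u_1 v_1)| &\leq K \, \PP(u_1 \neq 0) \, \PP(v_1 \neq 0) \leq 8 p \beta.
\end{align*}
The term $\E(W u_0 v_1)$ is bounded like the second one, so $|\E(Wuv)| \leq 6\sqrt{\beta} + 8p\beta$.

Finally, let $P$ have a density, let $\eps < \beta/4$ and let $\bx \sim Q \in \mathcal{B}(P, \eps)$. If $\tilde{P}$ is the symmetrization of $P$, then $\PP(\by \in B) \leq \tilde{P}(B) + 2\eps$ for all Borel sets $B$. As $\tilde{P}$ has a density, there are $r_0, r_1 > 0$, not depending on $Q$, such that $\PP(\|\by\| > r_1) \leq \beta/2$ and $\PP(|\ba^\top \by| < r_0) \leq \beta/2$ for all unit vectors $\ba$. Thus $r_0 \leq m(\ba) \leq r_1$ for unit vectors, $\|\by\|/r_1 \leq o(\by) \leq \|\by\|/r_0$, and $t \leq r_1/r_0$. So $W = 0$ unless $\|\by\| \leq r_1^2/r_0$, and the eigenvalues of $\bS(Q)$ lie between $r_0^2/4$ and $r_1^4/r_0^2$.
\end{proof}

The second lemma turns an obstruction into a contamination.

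\begin{lemma}\label{lem:lifting}
If an $(\eps, \eta)$-obstruction of size at most $p$ exists, then every $\bS \in \mathcal{S}$ with $\eta(\bS) \leq \eta$ has $\eps^*(\bS) \leq \eps$.
\end{lemma}

\begin{proof}
Suppose that $\eps < \eps^*(\bS)$. By appending zero variables and subtracting constants, we may assume that $m = p$ and that $\mathbf{w} = (w_1, \ldots, w_p)^\top$ equals $\bA \bz$ on $G$, where $\bA \in \R^{p \times q}$ has rows $\ba_j^\top$ and rank $q$. Let $\mathbf{E}$ consist of $p - q$ columns of $\bI_p$ such that $(\bA, \mathbf{E})$ is invertible. Take $\bxi \sim \cN(\bo, \bI_{p-q})$ independent of $(\mathbf{w}, \bz, 1_G)$, and for $\tau > 0$ put
\[
\bA_\tau = (\bA, \tau \mathbf{E}), \qquad \bx_\tau = \bA_\tau^{-1} (\mathbf{w} + \tau \mathbf{E} \bxi).
\]
On $G$ we have $\bx_\tau = (\bz^\top, \bxi^\top)^\top$. The conditional distribution $P$ of $\bx_\tau$ given $G$ is therefore free of $\tau$, is square integrable and has a density. The distribution of $\bx_\tau$ lies in $\mathcal{B}(P, \eps)$, so $\bS(\bx_\tau)/\tr\{\bS(\bx_\tau)\}$ has a positive-definite limit along some sequence $\tau \to 0$. Let $\bM$ be the upper left $q \times q$ block of the limit.

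Distinct components of $\mathbf{w}$ receive independent noise. So if $w_j$ and $w_k$ are independent, then so are the $j$th and $k$th components of $\bA_\tau \bx_\tau$, and by \eqref{eq:forms} the $j$th and $k$th rows of $\bA_\tau$ are $\eta$-orthogonal in $\bS(\bx_\tau)$. In the limit, $\ba_j$ and $\ba_k$ are $\eta$-orthogonal in $\bM$. This contradicts Definition \ref{def:obstruction}.
\end{proof}

The third lemma builds three pairs that have covariances of the order $\eta$ but are within $O(\eta^2)$ of independence in total variation. The covariance is moved, one scale at a time, to values so large that very little probability is needed to carry it. The idea was suggested by the examples of Chen and Shepp \cite{chen1983} and Puccetti et al.\ \cite[Example 2.6]{puccetti2019}, in which three non-integrable variables with fixed marginal distributions can be made to sum to different constants.

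\begin{lemma}\label{lem:six}
For every $0 < \eta \leq 1/2$ there is an $(\eps, \eta)$-obstruction of size six with $\eps = O(\eta^2)$.
\end{lemma}

\begin{proof}
Let $\bom_i = (\cos(2\pi i/3), \sin(2\pi i/3))^\top$, $i = 1,2,3$. For $\bz = (\by, t) \in \R^2 \times \R$ consider the linear forms
\[
c_i = \bom_i^\top \by, \qquad u_i = c_i + \eta t, \qquad v_i = t + \eta c_i .
\]
The six forms $u_i, v_i$ span all linear forms on $\R^3$. Take any inner product on these, and let $\sigma = \sum \|c_i\|^2 + 3 \|t\|^2 > 0$. Since $c_1 + c_2 + c_3 = 0$,
\[
\sum_i \langle u_i, v_i \rangle = \eta \sigma, \qquad \sum_i \|u_i\| \|v_i\| \leq \frac{1}{2} \sum_i (\|u_i\|^2 + \|v_i\|^2) = \frac{1 + \eta^2}{2} \sigma < \sigma,
\]
so the three pairs $(u_i, v_i)$ are not all $\eta$-orthogonal.

It now suffices to find a density for $\bz$ under which each $(u_i, v_i)$ is within $O(\eta^2)$, in total variation, of a square integrable product distribution. Indeed, maximal couplings, chosen conditionally independent given $\bz$, then give three pairs $(u_i', v_i')$, each with independent components, that agree with the $(u_i, v_i)$ on an event $G$ of probability $1 - O(\eta^2)$. These six variables form the obstruction.

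Let $\phi_s$ and $\gamma_s$ be the densities of $\cN(0, s)$ and $\cN(\bo, s \bI_2)$, and let $R = \eta^{-2}$. Let $\nu$ be the measure with a unit atom at $1$ and the density $\eta^{1/2} s^{-7/4}$ on $(1, R]$. Then
\begin{equation}\label{eq:nu}
\int s \, \nu(ds) \leq 1 + 4 \eta^{1/2} R^{1/4} = 5, \qquad F(s) := \eta \int_{[1,s]} (1 + r) \, \nu(dr) \leq 10 \eta.
\end{equation}
With the harmonic polynomial $h(\by) = y_1^3 - 3 y_1 y_2^2$ and the differential operator $h(\nabla)$, define
\[
f(\by, t) = \phi_1(t) \int \gamma_s(\by) \, \nu(ds) + \frac{1}{2} \phi_1'(t) \int_1^R F(s) \{h(\nabla) \gamma_s\}(\by) \, ds .
\]
The integral of $f$ is the total mass of $\nu$, which lies between $1$ and $5$.

We first show that the negative part $f_-$ is small. Direct differentiation gives $\{h(\nabla) \gamma_s\}(\by) = -s^{-3/2} h(\by/\sqrt{s}) \gamma_s(\by)$, and so
\[
f(\by, t) = \gamma_1(\by) \phi_1(t) + \int_{(1,R]} \{1 + b(s) h(\by/\sqrt{s}) t\} \gamma_s(\by) \phi_1(t) \, \nu(ds),
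\]
where $0 \leq b(s) = F(s) \eta^{-1/2} s^{1/4}/2 \leq 5 (\eta^2 s)^{1/4}$. The inequality $(1 + x)_- \leq x^4$ and \eqref{eq:nu} yield
\begin{equation}\label{eq:negative}
\|f_-\|_1 = O\left\{ \int b(s)^4 \, \nu(ds) \right\} = O(\eta^2).
\end{equation}

We next compute the image of the signed density $f$ under $\bz \mapsto (c_i, t)$. Fourier transforms show that the image of $h(\nabla)\gamma_s$ under $\by \mapsto \bom_i^\top \by$ is $h(\bom_i) \phi_s'''$, and $h(\bom_i) = \cos(2\pi i) = 1$. By the heat equation, $\phi_s'''/2 = \partial \phi_s'/\partial s$. Inserting the definition of $F$ and using Fubini's theorem, we find that the image is, for each $i$,
\begin{equation}\label{eq:image}
\int \left\{ \phi_s \otimes \phi_1 - \eta (1 + s) \, \phi_s' \otimes \phi_1' \right\} \nu(ds) + F(R) \, \phi_R' \otimes \phi_1' .
\end{equation}
The last term has $L^1$-norm $O(\eta R^{-1/2}) = O(\eta^2)$.

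Let $g_s \sim \cN(0,s)$ and $g \sim \cN(0,1)$ be independent, and let $n_s$ be the density of $(g_s - \eta g, \, g - \eta g_s)$. We claim that for $1 \leq s \leq R$ the expression in braces in \eqref{eq:image} is within $O(\eta^2 s)$ of $n_s$ in $L^1$. After the first coordinate is divided by $\sqrt{s}$, $n_s$ becomes the density of $\cN(\bo, \bI_2 + \mathbf{D})$, where
\[
D_{11} = \eta^2/s, \qquad D_{22} = \eta^2 s, \qquad D_{12} = -\eta(1+s)/\sqrt{s},
\]
and the expression in braces becomes $\phi_1 \otimes \phi_1 + D_{12} \, \phi_1' \otimes \phi_1'$. Each of $D_{11}$, $D_{22}$ and $D_{12}^2$ is at most $4\eta^2 s$. Near $\mathbf{D} = \bo$ the normal density is a twice continuously differentiable $L^1$-valued function of $\mathbf{D}$, and its derivative at $\bo$ with respect to $D_{12} = D_{21}$ is $\phi_1' \otimes \phi_1'$. Taylor's theorem thus proves the claim when $\eta^2 s$ is below a small absolute constant. For the remaining $s$ the claim is trivial, as $\eta^2 s \leq 1$ makes both $L^1$-norms $O(1)$.

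By \eqref{eq:nu}, the function \eqref{eq:image} is therefore within $O(\eta^2)$ of $\int n_s \, \nu(ds)$ in $L^1$. The map $(c_i, t) \mapsto (u_i, v_i)$ sends $(g_s - \eta g, g - \eta g_s)$ to $(1 - \eta^2)(g_s, g)$. The distribution of $g$ is free of $s$, so the map sends $\int n_s \, \nu(ds)$ to a product measure, which has finite second moments. In view of \eqref{eq:negative}, the density $f_+/\|f_+\|_1$ has the required property.
\end{proof}

The last lemma is the source of the factor $1/p$. Its mechanism is the following. If $A, B, J$ are disjoint events, $A \cup J$ is independent of $B \cup J$, and a seminorm vanishes on the indicators $1_A$ and $1_B$, then $1_J$ has to be $\eta$-orthogonal to itself, so the seminorm vanishes on it too. A functional that ignores the contamination is in this way forced to ignore more and more, and eventually everything.

\begin{lemma}\label{lem:cascade}
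For all $0 < \eta < 1$ and $0 < \delta < 1/5$ there is a $(5\delta, \eta)$-obstruction of size
\[
O\left( \frac{1}{\sqrt{\delta}} + \frac{\eta}{\delta} + \log \frac{1}{1 - \eta} \right).
\]
\end{lemma}

\begin{proof}
Put $\lambda = (1+\eta)/(1-\eta)$. We use two facts about semi-inner products.
\begin{itemize}
\item[(a)] If $f_1, \ldots, f_\ell$ are pairwise $\eta$-orthogonal, sum to zero, and $(\ell - 1)\eta < 1$, then all $\|f_i\|$ vanish. Indeed, $0 = \|\sum f_i\|^2 \geq \{1 - (\ell-1)\eta\} \sum \|f_i\|^2$.
\item[(b)] If $f + g$ and $g$ are $\eta$-orthogonal, then $\|g\| \leq \lambda \|f\|$. Indeed, $\|g\|^2 - \|f\|\|g\| \leq \langle f+g, g \rangle \leq \eta (\|f\| + \|g\|) \|g\|$.
\end{itemize}

\textit{Step 1: a numerical sequence.} Let $d = \max\{1, \lfloor 1/(2\eta) \rfloor\}$, so that $(2d-1)\eta < 1$ and $d \geq 1/(4\eta)$. Start from $\alpha_0 = 1/2$. As long as $\alpha_n > \delta$, put
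\[
d_n = \begin{cases} 1, & \alpha_n > \sqrt{\delta}/2, \\ \min(d, \lfloor \alpha_n^{-1/2} \rfloor), & \alpha_n \leq \sqrt{\delta}/2, \end{cases}
\]
let $b_n$ be the positive solution of $b_n + d_n(d_n - 1) b_n^2 = \alpha_n$, and define
\begin{equation}\label{eq:recursion}
\alpha_{n+1} = \alpha_n - d_n^2 b_n^2 = b_n - d_n b_n^2 .
\end{equation}
In particular, $\alpha_1 = 1/4$. From $d_n^2 \alpha_n \leq 1$ we get $\alpha_n/2 \leq b_n \leq \alpha_n$ and $d_n b_n < 1$. Hence
\[
0 < \alpha_{n+1} \leq \alpha_n - d_n^2 \alpha_n^2/4, \qquad 1/\alpha_{n+1} - 1/\alpha_n \geq d_n^2/4,
\]
and the recursion stops at a finite $N$ with $\alpha_N \leq \delta$.

There are $O(\delta^{-1/2})$ indices with $\alpha_n > \sqrt{\delta}/2$. If $d_n = \lfloor \alpha_n^{-1/2} \rfloor$, then $d_n^2 \alpha_n \geq 1/4$ and $\alpha_{n+1} \leq 15 \alpha_n/16$, so these $d_n$ are dominated by a geometric sequence with sum $O(\delta^{-1/2})$. The remaining indices have $d_n = d \leq \delta^{-1/2}$, and there are at most $1 + 4/(d^2 \delta)$ of them. Altogether,
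\begin{equation}\label{eq:count}
\sum_{n < N} d_n = O(\delta^{-1/2} + \eta/\delta).
\end{equation}

\textit{Step 2: a list of variables.} Let $T, U, V$ be independent and uniform on $[0,1]$. We identify a subset of $[0,1]$ with the event that $T$ belongs to it, and disregard events of probability zero. Put $A_n = [0, \alpha_n]$, $B_n = [1 - \alpha_n, 1]$ and
\[
G = \{ T \notin A_N \cup B_N \cup [1/2, 1/2 + \delta] \} \cap \{ \delta \leq U \leq 1 - \delta \},
\]
so that $\PP(G) \geq 1 - 5\delta$. We list three groups of bounded variables.

First, let $n < N$ and let $J$ be either of $A_n \setminus A_{n+1}$ and $B_n \setminus B_{n+1}$. Cut $J$ into $d_n^2$ cells of length $b_n^2$, arrange them in a square array, and let $R_i$ and $K_j$ be the unions of the cells in the $i$th row and the $j$th column. By \eqref{eq:recursion} the events
\begin{equation}\label{eq:cross}
R_i \cup A_{n+1} \quad \text{and} \quad K_j \cup B_{n+1}
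\end{equation}
have probability $b_n$ each. They meet in one cell and are thus independent. If $d_n \geq 2$, then $b_n \leq \alpha_n \leq \sqrt{\delta}/2$, so $(b_n + \delta)^2 \leq \delta$ and some $t_n \in (0, \delta]$ solves $(b_n + t_n)^2 = t_n$. The interval $D_n = [1/2, 1/2 + t_n]$ is disjoint from $A_n \cup B_n$. For two distinct rows, or two distinct columns, $L$ and $L'$, the events
\begin{equation}\label{eq:parallel}
L \cup A_{n+1} \cup D_n \quad \text{and} \quad L' \cup B_{n+1} \cup D_n
\end{equation}
are then independent as well. The first group consists of the indicators of all events in \eqref{eq:cross} and \eqref{eq:parallel}. There are at most $12 d_n$ of them for each $n$.

Second, let $r$ be the least integer with $2^r > \lambda$ and write $\fr$ for the fractional part. Consider the following $2r+2$ events $E$: that the $i$th binary digit of $U$ is one, $i \leq r$; the same for $V$; that $V + \fr(2^r U) \geq 1$; and that $U + \fr(2^r V) \geq 1$. Each has probability $1/2$ and is independent of $T$. The events
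\begin{equation}\label{eq:bits}
(E \cap B_0) \cup A_1 \quad \text{and} \quad (E \cap B_0) \cup (A_0 \setminus A_1)
\end{equation}
have probability $1/2$ each and their intersection has probability $1/4$, so they are independent. The same holds with the letters $A$ and $B$ interchanged. The second group consists of the indicators of these $8r + 8$ events.

The third group consists of the two independent pairs
\begin{equation}\label{eq:torus}
\left( \fr(V + 2^r U), \, U \right) \quad \text{and} \quad \left( \fr(U + 2^r V), \, V \right).
\end{equation}
Collect all listed variables in $\mathbf{X} = (X_1, \ldots, X_m)^\top$, with $X_1 = U$. By \eqref{eq:count}, $m$ is of the order stated in the lemma.

\textit{Step 3: no non-zero semi-inner product fits the list.} Let $\mathcal{V}$ be the space of affine functions of $\mathbf{X}$, restricted to $G$ and taken modulo constants. Suppose that a semi-inner product on $\mathcal{V}$ makes $X_j$ and $X_k$ $\eta$-orthogonal whenever $j \neq k$ and they are independent. We claim that it is zero. Call a random variable null if its restriction to $G$ belongs to $\mathcal{V}$ and has seminorm zero. The null variables form a linear space, and adding them changes no semi-inner products.

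The indicators of $A_N$, $B_N$ and all $D_n$ vanish on $G$ and are null. Assume that $1_{A_{n+1}}$ and $1_{B_{n+1}}$ are null. By \eqref{eq:cross} and \eqref{eq:parallel}, for either choice of $J$ the $2d_n$ variables $1_{R_i}$, $-1_{K_j}$ belong to $\mathcal{V}$ and are pairwise $\eta$-orthogonal. They sum to zero, so they are null by (a). Hence $1_{A_n}$ and $1_{B_n}$ are null. By backward induction, the whole first group and all $1_{A_n}$, $1_{B_n}$ are null.

By \eqref{eq:bits}, $1_{E \cap B_0}$ is now $\eta$-orthogonal to itself and hence null, and likewise $1_{E \cap A_0}$. So the second group and all the $1_E$ are null. Finally, $\fr(V + 2^r U)$ differs from $V + 2^r U$ by a linear combination of the $1_E$. Thus \eqref{eq:torus} and (b) give $2^r \|U\| \leq \lambda \|V\|$, and symmetrically $2^r \|V\| \leq \lambda \|U\|$. As $2^r > \lambda$, the third group is null too, proving the claim.

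\textit{Step 4: passing to a density.} Let $\mathcal{K}$ be the space of $\bh \in \R^m$ for which $\bh^\top \mathbf{X}$ is constant on $G$, so that $\mathcal{V} \cong \R^m / \mathcal{K}$. Let $\bxi$ be uniform on $[0,1]^m$ and independent of $(T, U, V)$. For $\tau > 0$ the vector $\bz = \mathbf{X} + \tau \bxi$ has a density, and for $j \neq k$ the components $z_j, z_k$ are independent whenever $X_j, X_k$ are. For each $\bh$ in a fixed basis of $\mathcal{K}$, define
\[
y_{\bh} = \sqrt{\tau} \, \bh^\top \bxi, \qquad y_{\bh}' = \fr(z_1 + y_{\bh}).
\]
Given $\bxi$, the variable $y_{\bh}'$ is uniform, so it is independent of $y_{\bh}$. On $G$ we have $y_{\bh} = \tau^{-1/2} \bh^\top \bz$ up to a constant. For small $\tau$ we also have $y_{\bh}' = z_1 + y_{\bh}$ on $G$, because $\delta \leq U \leq 1 - \delta$ there. The at most $3m$ variables $z_j$, $y_{\bh}$, $y_{\bh}'$ therefore satisfy i) of Definition \ref{def:obstruction}, with the coefficient vectors $\be_j$, $\tau^{-1/2} \bh$ and $\be_1 + \tau^{-1/2} \bh$.

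Suppose that ii) fails for all small $\tau$, and let $\bM_\tau$ be a matrix of unit trace that shows this. By (b), $\bh^\top \bM_\tau \bh \leq \lambda^2 \tau$ for every basis vector $\bh$. A limit point of $\bM_\tau$ as $\tau \to 0$ is positive semidefinite, has unit trace and vanishes on $\mathcal{K}$. It thus defines a non-zero semi-inner product on $\mathcal{V}$ in which all independent pairs $X_j, X_k$ are $\eta$-orthogonal, contradicting Step 3. Hence for some $\tau$ the variables form a $(5\delta, \eta)$-obstruction.
\end{proof}

\end{document}
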